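# Undetectable Cyber Attacks on Arbitrary Sets of Communication Links in Linear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study false data injection on an arbitrary set of links in a noise-free network of identical linear agents. The agents reach consensus through an observer-based protocol on a digraph with a spanning tree. We determine exactly which trajectories an adversary can impose asymptotically while all consensus residuals tend to zero. One link that ends at a root suffices to take over the network, even if the adversary knows neither the graph nor the gains. Next, an attack is called invisible if the data of each agent coincide with its data in some attack-free run. When the agents are not asymptotically stable, every cut that separates two roots carries an invisible attack that moves all agents. If the protocol has no fixed mode, then for almost all coupling gains we determine all invisible attacks and show that such a cut is necessary. Finally, necessity is shown to fail for equal gains. One link can then suffice although the minimum cut grows linearly with the number of agents, and the least number of links is NP-hard to compute.

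## I. Introduction

In a multi-agent system (MAS), consensus is reached by exchanging data between neighbors. Under observer-based protocols such as those of [2], [3], these data drive both the estimator and the controller of each agent. It is therefore important to know which links an adversary must corrupt in order to redirect the agents unnoticed.

Taheri, Khorasani, Shames, and Meskin [1] call a link attack undetectable if the disagreement residuals of all agents tend to zero. Their main theorem replaces the messages on *all* incoming links of a root by a constant, and concludes undetectability under additional Hurwitz conditions on a modified graph. The recent review [4] reports this root condition. It is only sufficient, and it concerns one attack signal and one type of residual.

Controllability by an adversary who holds all incoming links of some agents is studied in [5]. In [6], it is shown that an attack on a root can mislead or destabilize a state-feedback network. For leader-following systems, [7] uses incidence matrices to give a necessary and sufficient condition on the minimum link targets of stealthy destabilizing attacks. For scalar iterations with misbehaving nodes, [8], [9] relate detection by a given agent to vertex connectivity, for generic weights. Our questions are different. We ask for the full set of trajectories that an undetectable attack can impose, and for the attacks that deceive *all* agents at once, whichever tests they apply to their own data.

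The paper makes three contributions, all for noise-free networks that reach consensus in the absence of attacks.

1. The main theorem of [1] is replaced by a necessary and sufficient condition for every set of links and every family of continuous target trajectories (Theorem 1). No additional Hurwitz condition is needed. One link into a root suffices to impose any common free motion, even without knowledge of the network (Theorem 2).
2. For protocols without fixed modes and almost all coupling gains, we parametrize all attacks that no agent can detect from its own data (Theorem 3). For agents that are not asymptotically stable, the number of links needed to move all agents in this way equals the minimum cut between two roots.
3. For the equal gains used in [1], this cut formula can fail by a factor proportional to the network size, and the true number is NP-hard to compute (Theorem 4).

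## II. Preliminaries

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple digraph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. The link $(j,i)$ carries data from $j$ to $i$, and $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$ is the set of neighbors of $i$. The Laplacian acts by $(Lv)_i=\sum_{j\in\mathcal N_i}(v_i-v_j)$.

The set $R(k)$ consists of $k$ and all nodes reachable from it. The roots form the set $V_{\rm r}=\{k:R(k)=\mathcal V\}$, and no link enters $V_{\rm r}$ from outside.

Let $\operatorname{cut}(i,k)$ be the least number of links whose removal disconnects $i$ from $k$ when directions are ignored. Two opposite links count separately. If $|V_{\rm r}|\ge2$, put

$$\kappa=\min\{\operatorname{cut}(k,l):k,l\in V_{\rm r},\ k\ne l\}.$$

These numbers can be computed in polynomial time by maximum flow. We write $e_i$ for the $i$-th unit vector, $\mathbf 1$ for the vector of ones, and $(v,v')$ for a stacked column vector. All limits are taken as $t\to\infty$.

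### B. Model of the MAS and the Consensus Protocol

The agents and their observers are governed by

$$
\begin{aligned}
\dot x_i&=Ax_i+Bu_i, & y_i&=Cx_i,\\
\dot{\hat x}_i&=A\hat x_i+Bu_i-\gamma_icF\zeta_i,\qquad & u_i&=\gamma_icK\epsilon_i,
\end{aligned}\tag{1}
$$

where $x_i,\hat x_i\in\mathbb R^n$, $y_i\in\mathbb R^p$, the pair $(A,C)$ is observable, and

$$\epsilon_i=\sum_{j\in\mathcal N_i}(\hat x_i-\hat x_j),\qquad \zeta_i=\sum_{j\in\mathcal N_i}(y_j-y_i)+C\epsilon_i .$$

The scalar $\gamma_i>0$ is the coupling gain of agent $i$. The model of [1] is the case $\gamma=\mathbf 1$.

Put $\check x_i=(x_i,\hat x_i)$, $\check A=I_2\otimes A$, $L_\gamma=\operatorname{diag}(\gamma)L$, and

$$
\check B=c\begin{bmatrix}-BK&0\\FC-BK&-F\end{bmatrix},\qquad
\check C=\begin{bmatrix}0&I\\C&0\end{bmatrix},\qquad M=\check B\check C .
$$

Agent $i$ transmits the message $p_i=(\hat x_i,y_i)=\check C\check x_i$, and $(\check A,\check C)$ is observable. An *attack-free run* is a solution of $\dot\xi=\mathbf A\xi$, where $\mathbf A=I_N\otimes\check A-L_\gamma\otimes M$. In the coordinates $(x,x-\hat x)$, the matrix $\check A-\lambda M$ is block triangular with diagonal blocks $A+\lambda cBK$ and $A-\lambda cFC$.

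**Assumption 1.** The graph has a directed spanning tree, that is, $V_{\rm r}\neq\emptyset$.

**Assumption 2.** The matrix $\check A-\lambda M$ is Hurwitz for every nonzero eigenvalue $\lambda$ of $L_\gamma$.

These are the usual conditions for attack-free consensus.

**Lemma 1** (see [3], [6]). *Under Assumption 1, zero is a simple eigenvalue of $L_\gamma$, and the other eigenvalues have positive real parts. The vector $w$ with $w^\top L_\gamma=0$ and $w^\top\mathbf 1=1$ is positive on $V_{\rm r}$ and zero elsewhere. If Assumption 2 also holds, every attack-free run satisfies*

$$\xi_i(t)-e^{\check At}\sum_kw_k\xi_k(0)\to0\quad\text{for all }i .$$

The next lemma is the counterpart of [8, Lemmas V.1 and V.2] for (1).

**Lemma 2.** *Under Assumptions 1 and 2, $(\mathbf A,e_j^\top\otimes\check C)$ is detectable for every $j$, and $(\mathbf A,e_i\otimes\check B)$ is stabilizable for every root $i$. The principal block of $\mathbf A$ on the non-root agents is Hurwitz.*

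*Proof.* By Lemma 1 and Assumption 2, splitting off the zero eigenvalue of $L_\gamma$ makes $\mathbf A$ similar to the direct sum of $\check A$ and a Hurwitz matrix. Hence the right and left eigenvectors for an eigenvalue $s$ with $\operatorname{Re}s\ge0$ are $\mathbf 1\otimes v$ and $w\otimes\ell$, where $\check Av=sv$ and $\ell^\top\check A=s\ell^\top$.

If $\check Cv=0$ or $\ell^\top\check B=0$, then $s$ is an eigenvalue of $\check A-\lambda M$ for every $\lambda$, contrary to Assumption 2. Since $w_i>0$ at a root, the Popov–Belevitch–Hautus (PBH) test gives the first two claims.

Finally, $L_\gamma$ is block triangular and its root block is singular. Its non-root block therefore has only nonzero eigenvalues, and Assumption 2 applies to them. ∎

## III. Problem Formulation

### A. Cyber Attacks on Links and Notions of Detection

The adversary holds a set $\mathcal E_{\rm a}\subseteq\mathcal E$ of *compromised* links. The other links are *healthy*. The *healthy components* are the connected components of $(\mathcal V,\mathcal E\setminus\mathcal E_{\rm a})$ with directions ignored.

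An attack is a family of piecewise continuous, right-continuous signals $a_{ji}:[0,\infty)\to\mathbb R^{n+p}$ that vanish on healthy links. Agent $i$ receives $p_j+a_{ji}$ in place of $p_j$, so that

$$
\dot{\check x}_i=\check A\check x_i+\gamma_i\check B\sum_{j\in\mathcal N_i}\rho_{ji},\qquad \rho_{ji}=p_j+a_{ji}-p_i. \tag{2}
$$

**Definition 1** ([1]). An attack is *undetectable* if the residual $\rho_{ji}$ tends to zero on every link.

**Definition 2.** The *record* of agent $i$ consists of the signals $p_i$ and $p_j+a_{ji}$, $j\in\mathcal N_i$, on $[0,\infty)$. An attack is *invisible* if, for each $i$, there is an attack-free run $\xi^i$ in which agent $i$ has the same record.

Let $\mathcal X\subseteq\mathbb R^n$ be the spectral subspace of $A$ for the eigenvalues with nonnegative real part. A superscript $0$ marks the attack-free run from the true initial state.

**Definition 3.** An attack *moves* agent $i$ if $x_i-x_i^0\not\to0$. It *produces the shift* $\alpha=(\alpha_1,\dots,\alpha_N)\in\mathcal X^N$ if $x_i-x_i^0-e^{At}\alpha_i\to0$ for all $i$.

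A shift is unique when it exists, and agent $i$ is then moved exactly when $\alpha_i\ne0$.

**Remark 1.** Definition 2 imposes the indistinguishability condition of [8] on all agents simultaneously. An attack is invisible exactly when it passes every test of a single agent's record that raises no alarm on any attack-free run. Such a test may use the entire network model. In particular, invisible attacks are undetectable. By linearity, the properties in Definitions 1–3 depend on the signals $a_{ji}$ and not on the initial state.

### B. Objectives

The first objective is to determine what undetectable attacks can achieve on a given set $\mathcal E_{\rm a}$. The second is to do the same for invisible attacks. The third is to find the least number of links that each type of attack requires.

## IV. Undetectable Cyber Attacks

**Definition 4.** A continuous function $z:[0,\infty)\to\mathbb R^n$ is *asymptotically free* if

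$$\max_{0\le\tau\le1}\|z(t+\tau)-e^{A\tau}z(t)\|\to0 .$$

These are the asymptotic pseudotrajectories [10] of $\dot z=Az$. They include every free motion $e^{At}a_0$. For $A=0$ they also include $a_0\sqrt t$ and $a_0\sin\sqrt t$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $\mathcal E_{\rm a}$, an initial state, and continuous targets $z_1,\dots,z_N$. An undetectable attack with $x_i-z_i\to0$ for all $i$ exists if and only if the following three conditions hold.*

1. *Each $z_i$ is asymptotically free.*
2. *$z_i-z_j\to0$ whenever $i$ and $j$ lie in the same healthy component.*
3. *Some compromised link ends at a root, or $z_k-x_k^0\to0$ for every root $k$.*

*The attack can be generated causally from the targets and the messages on at most one compromised link, without knowledge of the initial state.*

*Proof. Necessity.* If all residuals tend to zero, then (2) gives $\dot{\check x}_i-\check A\check x_i\to0$. By variation of constants $x_i$ is asymptotically free, and hence so is $z_i$.

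For a healthy link $(j,i)$, the difference $d=\check x_j-\check x_i$ satisfies $\dot d-\check Ad\to0$ and $\check Cd=\rho_{ji}\to0$. Choose $H$ with $\check A-H\check C$ Hurwitz. Then $\dot d-(\check A-H\check C)d\to0$, so $d\to0$. This proves condition 2.

If no compromised link ends at a root, the roots evolve as they do without attack. This proves condition 3.

*Sufficiency.* Extend $z_i$ by $z_i(0)$ to $t<0$ and set $\bar z_i(t)=\int_{t-1}^te^{A(t-\tau)}z_i(\tau)\,d\tau$. Condition 1 gives $\bar z_i-z_i\to0$ and

$$\dot{\bar z}_i(t)-A\bar z_i(t)=z_i(t)-e^Az_i(t-1)\to0 .$$

We may thus assume that $z_i$ is continuously differentiable with $\dot z_i-Az_i\to0$.

Let $\check z_i=(z_i,z_i+e^{At}b_0)$, where the common vector $b_0$ is chosen below, and let $\eta_i=\check x_i-\check z_i$. On each compromised link use

$$a_{ji}=\check C(\check z_i-\check z_j)+v_{ji}. \tag{3}$$

The first term does not depend on $b_0$. The residuals become

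$$
\rho_{ji}=\check C(\eta_j-\eta_i)+\begin{cases}v_{ji},&(j,i)\text{ compromised},\\ \check C(\check z_j-\check z_i),&(j,i)\text{ healthy}.\end{cases}\tag{4}
$$

Substitution in (2) yields

$$
\dot\eta=\mathbf A\eta+\sum_{(j,i)\in\mathcal E_{\rm a}}\gamma_i\,e_i\otimes\check Bv_{ji}+f, \tag{5}
$$

where

$$f_i=\check A\check z_i-\dot{\check z}_i+\gamma_iM\sum_{j:\,(j,i)\text{ healthy}}(\check z_j-\check z_i)\to0 .$$

By (4) and condition 2, it remains to arrange that $\eta\to0$ and $v\to0$.

Suppose that a compromised link $(j,i)$ ends at a root. Take $b_0=0$, and take $v=0$ on all other links. The signal $\check C\eta_j=p_j-\check C\check z_j$ is available on this link. By Lemma 2, an observer-based controller from $\check C\eta_j$ to $v_{ji}$ makes the closed loop with (5) exponentially stable. Since $f\to0$, both $\eta$ and $v$ tend to zero.

Otherwise take $v=0$ and $b_0=\sum_kw_k(\hat x_k(0)-x_k(0))$. Lemma 1 and condition 3 give $\eta_k\to0$ at every root. By Lemma 2, the non-root part of (5) is an exponentially stable system whose inputs tend to zero. Hence $\eta\to0$. ∎

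**Remark 2.** Theorem 1 of [1] concerns the case in which $\mathcal E_{\rm a}$ consists of all links into one root $i$ and every target is a constant $a_0$. That statement needs the further hypothesis $Aa_0=0$. Indeed, undetectability of its attack forces both $\hat x_i\to a_0$ and $\dot{\hat x}_i-A\hat x_i\to0$. When $Aa_0=0$, Theorem 1 above reaches $a_0$ through any one of those links, without the additional Hurwitz conditions.

Definition 1 permits large transient residuals. They can be avoided when the agents have no exponentially growing mode.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $A$ have no eigenvalue with positive real part. Let $\alpha\in\mathcal X^N$ be constant on healthy components. If no compromised link ends at a root, let $\alpha$ vanish on $V_{\rm r}$. Then for every $\varepsilon>0$ an open-loop undetectable attack produces the shift $\alpha$ and satisfies $\|\rho_{ji}(t)-\rho_{ji}^0(t)\|\le\varepsilon$ on all links for all $t\ge0$.*

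*Proof.* By linearity take the zero initial state. We use a classical argument on bounded controls (cf. [11]). Let $A_0=A|_{\mathcal X}$ and $\delta>0$. Consider the vectors $\int_0^\infty e^{-A_0t}b(t)\,dt$, where $b$ is continuous, compactly supported, $\mathcal X$-valued, and bounded in norm by $\delta$. They form a convex set. Its support function at $\ell\neq0$ equals $\delta\int_0^\infty\|e^{-A_0^\top t}\ell\|\,dt$, which is infinite because $A_0$ has purely imaginary spectrum. The set is therefore all of $\mathcal X$.

Choose such a function $b_i$ with integral $\alpha_i$, the same throughout each healthy component, and zero if $\alpha_i=0$. The solution of $\dot z_i=Az_i+b_i$, $z_i(0)=0$, equals $e^{At}\alpha_i$ for large $t$.

Apply (3) with zero initial controller state. Now $\eta(0)=0$ and $f_i=-(b_i,b_i)$. In the second case of the preceding proof, the root parts of $\eta$ and $f$ vanish identically. In both cases $(\eta,v)$ is thus the response to $f$ of a stable system that does not depend on $\delta$. By (4), the residuals are $O(\delta)$ uniformly in time. ∎

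### A. Cyber Attacks on One Link of an Unknown Network

The attack of [1] needs only the desired message and the intercepted ones, whereas the controller in Theorem 1 uses the model. This extra knowledge can be removed by the universal stabilization idea of Mårtensson [12], in a switching form (cf. [13]).

**Theorem 2.** *There is a causal rule $\omega\mapsto a$, depending only on the message length $n+p$, with the following property. Take any MAS satisfying Assumptions 1 and 2, any link $(j,i)$ with $i\in V_{\rm r}$, and any $z(t)=e^{At}a_0$. Apply the rule to $\omega=p_j-(z,Cz)$, and inject $a$ on this link alone. Then, for every initial state, $a$, all residuals, and all differences $x_k-z$ and $\hat x_k-z$ tend to zero exponentially.*

*Proof.* List the strictly proper linear controllers of all finite orders with rational matrices as $\mathcal K_1,\mathcal K_2,\dots$, so that each occurs infinitely often. Put

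$$J(t)=1+\int_0^t(\|\omega\|^2+\|a\|^2)\,d\tau .$$

Stage $m$ starts at time $t_m$, with $t_1=0$, and runs $\mathcal K_m$ from the zero controller state. It ends at the first $t\ge t_m+1$ with $J(t)\ge mJ(t_m)$, if there is one. This defines the rule for all $t\ge0$.

With $\eta_k=\check x_k-(z,z)$, $\mathbf B=\gamma_ie_i\otimes\check B$, and $\mathbf C=e_j^\top\otimes\check C$, we have $\dot\eta=\mathbf A\eta+\mathbf Ba$ and $\omega=\mathbf C\eta$. By Lemma 2 there is an $H$ with $\mathbf A-H\mathbf C$ Hurwitz, and

$$\dot\eta=(\mathbf A-H\mathbf C)\eta+H\omega+\mathbf Ba. \tag{6}$$

The Cauchy–Schwarz inequality gives $\|\eta(t)\|^2\le\beta_1J(t)$, with $\beta_1$ independent of $t$.

By Lemma 2 and the openness of stability, some listed controller $\mathcal K$ stabilizes $(\mathbf A,\mathbf B,\mathbf C)$. Throughout any stage $m$ that uses $\mathcal K$,

$$J(t)\le J(t_m)+\beta_2\|\eta(t_m)\|^2\le(1+\beta_1\beta_2)J(t_m),$$

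with $\beta_2$ independent of $m$. Such a stage cannot end if $m>1+\beta_1\beta_2$. Hence some stage never ends, and $J$ is bounded.

During that last stage, $\omega$ and $a$ are square-integrable outputs of an autonomous linear system, so they decay exponentially. By (6) so does $\eta$, and therefore so do the residuals. ∎

Theorem 2 gives no bound on the transient.

### B. Invisible Cyber Attacks on the MAS Network

An invisible attack presents each agent with its own attack-free run. Joining several executions in this way goes back to Fischer, Lynch, and Merritt [14], and is related to the quasi-covert attack of [1]. By Remark 1, we take the true initial state to be zero whenever invisibility is studied.

**Lemma 3.** *An attack is invisible if and only if there are attack-free runs $\xi^1,\dots,\xi^N$ such that*

$$\xi_i^i(0)=0\ \text{ for all }i,\qquad a_{ji}=\check C(\xi_j^i-\xi_j^j)\ \text{ for all }(j,i)\in\mathcal E. \tag{7}$$

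*In that case $\check x_i\equiv\xi_i^i$ for all $i$.*

*Proof.* If agent $i$ has the same record as in $\xi^i$, then by (2) the difference $d=\check x_i-\xi_i^i$ satisfies $\dot d=\check Ad$ and $\check Cd=0$. Observability gives $d\equiv0$, and equality of the received messages gives (7).

Conversely, assume (7) and define $\check x_i=\xi_i^i$. Then $p_j+a_{ji}=\check C\xi_j^i$ on every link. Thus (2) for agent $i$ is exactly its equation in the run $\xi^i$. Hence $\check x$ is the solution of (2) from zero, and the records agree. ∎

**Definition 5.** An array $\theta=(\theta_k^i)_{i,k\in\mathcal V}$ of vectors in $\mathbb R^{2n}$ is *admissible* if, for every $k$,

- $\theta_k^i=0$ when $i=k$ or $i\notin R(k)$;
- $\theta_k^i=\theta_k^j$ for every healthy link $(j,i)$ with $j\in R(k)$.

The vector $\theta_k^i$ is the error in agent $i$'s belief about the initial state of agent $k$. Let $a^\theta$ be given by (7) for the runs with $\xi_k^i(0)=\theta_k^i$.

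**Lemma 4.** *Let Assumptions 1 and 2 hold. For every admissible $\theta$, the signal $a^\theta$ is an open-loop invisible attack on $\mathcal E_{\rm a}$ and produces a shift. The shifts so obtained are exactly the $\alpha\in\mathcal X^N$ with the following property:*

**(S)** *$\alpha$ is constant on each healthy component, and is zero on a healthy component that contains all of $V_{\rm r}$.*

*Proof.* In an attack-free run, the trajectory of $j$ depends only on the initial states of the nodes $k$ with $j\in R(k)$. Hence $\xi_j^i\equiv\xi_j^j$ for every healthy link $(j,i)$, and $a^\theta$ vanishes there. By Lemma 3 it is invisible. By Lemma 1 it produces the shift

$$\alpha_i=\Pi\sum_{k\in V_{\rm r}}w_k\theta_k^i ,$$

where $\Pi$ takes the first $n$ coordinates and projects them onto $\mathcal X$ along the stable subspace of $A$.

For a root $k$, admissibility says that $i\mapsto\theta_k^i$ is constant on healthy components and zero on the component of $k$. This implies (S).

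Conversely, let $\alpha$ satisfy (S). For each healthy component $S$ that misses some root, choose such a root $k$ and put $\theta_k^i=(\alpha_i,\alpha_i)/w_k$ for $i\in S$. With all other entries zero, $\theta$ is admissible and produces $\alpha$. ∎

## V. Cyber Attack Detection Through the Coupling Gains

### A. Generic Coupling Gains

We now show that one generic scalar gain per agent eliminates every invisible attack other than those of Lemma 4. No additional message is transmitted.

**Assumption 3** (no fixed mode). For some $\lambda\in\mathbb C$, the matrices $\check A-\lambda M$ and $\check A$ have no common eigenvalue.

This follows from Assumptions 1 and 2 whenever $A$ has no eigenvalue with negative real part, as for chains of integrators and undamped oscillators.

Structural results with generic edge weights appear in [15]. In the next lemma only the $N$ gains are free.

**Lemma 5.** *Under Assumptions 1 and 3, there is a closed set $\mathcal Z\subset\mathbb R^N$ of measure zero with the following property for all positive $\gamma\notin\mathcal Z$. If an attack-free run satisfies $\check C\xi_j\equiv0$, then $\xi_k\equiv0$ for every $k$ with $j\in R(k)$.*

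*Proof.* It suffices to treat one $j$. The nodes that reach $j$ form an autonomous MAS satisfying Assumption 1, so we may assume that every node reaches $j$. If only one node remains, observability of $(\check A,\check C)$ gives the claim. Otherwise we exclude the zero sets of finitely many nonzero polynomials in $\gamma$.

*Step 1: separation of spectra.* Let $r(\lambda,\mu)$ be the resultant of the characteristic polynomials of $\check A-\lambda M$ and $\check A-\mu M$. It vanishes exactly when these matrices share an eigenvalue. By Assumption 3, neither $r(0,\cdot)$ nor $r(\cdot,0)$ is identically zero. With $\lambda_1=0$, the product

$$Q=\prod_{k\ne l}r(\lambda_k,\lambda_l)$$

is therefore a nonzero symmetric polynomial in $\lambda_2,\dots,\lambda_N$. Hence it is a nonzero polynomial in their elementary symmetric functions $\sigma_1,\dots,\sigma_{N-1}$. At the eigenvalues of $L_\gamma$,

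$$\sigma_m=\sum_{|S|=m}\det(L_S)\prod_{k\in S}\gamma_k ,$$

where $L_S$ denotes a principal submatrix of $L$.

Number the nodes so that $N$ is a root. Then $L_S$ is nonsingular whenever $N\notin S$. To see this, extend a nonzero real null vector $v$ of $L_S$ by zero. At a node where $|v|$ is maximal, $v$ is the average of its values at the neighbors, so $|v|$ is maximal at each neighbor. Following a path back to $N$ contradicts $v_N=0$.

It follows that the lexicographically leading monomial of $\sigma_m$ is $\gamma_1\cdots\gamma_m$. Distinct monomials in the $\sigma_m$ thus have distinct leading monomials in $\gamma$, so $Q$ is a nonzero polynomial in $\gamma$. Where $Q\ne0$, the matrices $\check A-\lambda_kM$ have pairwise disjoint spectra. In particular, the $\lambda_k$ are distinct.

*Step 2: eigenvectors of $L_\gamma$ do not vanish at $j$.* For the eigenvalue zero the eigenvector is $\mathbf 1$. Suppose that $L_\gamma v=\lambda v$ with $\lambda\ne0$, $v\ne0$, and $v_j=0$. Let $U$ be the support of $v$. Since every node reaches $j$, some $l\notin U$ has a neighbor in $U$. Row $l$ gives

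$$\sum_{k\in\mathcal N_l\cap U}v_k=0 .$$

Normalize the first entry of $v$ on $U$ to be one. The two constraints are either inconsistent or confine $v$ to a complex affine space of dimension $|U|-2$ that depends only on $(U,l)$. The rows in $U$ give

$$\gamma_k=\lambda v_k/(Lv)_k,\qquad k\in U,$$

with nonzero denominators. These are $|U|$ rational functions of $|U|-1$ parameters, counting $\lambda$. They are algebraically dependent, so $\gamma$ is a zero of a nonzero polynomial determined by $(U,l)$. We exclude these finitely many zero sets.

*Step 3: observability.* For the remaining $\gamma$, Step 1 shows that every eigenvector of $\mathbf A$ has the form $v\otimes\psi$, where $L_\gamma v=\lambda v$ and $\psi$ is an eigenvector of $\check A-\lambda M$. If $\check C\psi=0$, then $\psi$ would be an unobservable eigenvector of $\check A$. Together with Step 2 this gives $v_j\check C\psi\ne0$. By the PBH test, $(\mathbf A,e_j^\top\otimes\check C)$ is observable. ∎

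**Theorem 3.** *Let Assumptions 1–3 hold and let $\gamma\notin\mathcal Z$. For every set $\mathcal E_{\rm a}$, the following statements hold.*

1. *Every invisible attack equals $a^\theta$ for exactly one admissible $\theta$.*
2. *The invisible attacks form a vector space of dimension $2n\sum_k(\nu_k-1)$. Here $\nu_k$ is the number of components of the undirected graph formed on $R(k)$ by the healthy links.*
3. *A shift is produced by an invisible attack if and only if it satisfies (S).*

*Proof.* Take an invisible attack and runs as in Lemma 3. Replace $\xi_k^i(0)$ by zero whenever $i\notin R(k)$. This changes neither $\xi_i^i$ nor $\xi_j^i$ for $j\in\mathcal N_i$, so (7) remains true. Put $\theta_k^i=\xi_k^i(0)$.

On a healthy link $(j,i)$, (7) gives $\check C(\xi^i-\xi^j)_j\equiv0$. Lemma 5 yields $\theta_k^i=\theta_k^j$ whenever $j\in R(k)$. Hence $\theta$ is admissible, and the attack is $a^\theta$.

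If $a^\theta=0$, then $\xi_i^i\equiv\check x_i\equiv0$ for all $i$, and Lemma 5 gives $\theta=0$. As $\theta\mapsto a^\theta$ is linear, statement 1 follows.

For fixed $k$, an admissible array assigns an arbitrary vector of $\mathbb R^{2n}$ to each of the $\nu_k-1$ components that do not contain $k$. Together with Lemma 4, this proves statements 2 and 3. ∎

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let $A$ not be Hurwitz.*

1. *For $i\ne k$, the least number of links needed to cause $x_i-x_k\not\to0$ is $\operatorname{cut}(i,k)$, both for undetectable and for invisible attacks.*
2. *If $|V_{\rm r}|\ge2$, the least number of links needed to move all agents is $1$ for undetectable attacks and at most $\kappa$ for invisible attacks. The latter number equals $\kappa$ if Assumption 3 holds and $\gamma\notin\mathcal Z$.*

*Proof.* By Theorem 1, an undetectable attack with $x_i-x_k\not\to0$ requires $i$ and $k$ to lie in different healthy components. If they do, one of the two components misses a root. Since $\mathcal X\neq\{0\}$, (S) then permits $\alpha_i\ne\alpha_k$, and Lemma 4 applies.

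If $|V_{\rm r}|\ge2$, some link ends at a root. Apply Theorem 1 on that link with $z_i=x_i^0+e^{At}a_0$, where $0\ne a_0\in\mathcal X$. Finally, (S) permits all $\alpha_i$ to be nonzero exactly when $\mathcal E_{\rm a}$ separates two roots. Lemma 4 and Theorem 3 give the remaining claims. ∎

**Remark 3.** A spanning tree rooted at $i$ uses no link into $i$. The links attacked in [1, Theorem 1] therefore leave a single healthy component. Under the hypotheses of Theorem 3, *every* attack on those links that moves an agent can be detected by some agent. Assumption 2 is an open condition on $\gamma$. Thus, if it holds at $\gamma=\mathbf 1$, a sufficiently small random perturbation with a density preserves it and avoids $\mathcal Z$ with probability one.

Detection can be made quantitative. Let $res_i(T)$ be the $L^2[0,T]$ distance from the record of agent $i$ to the finite-dimensional space of its attack-free records. An agent that knows the model computes it by least squares.

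**Corollary 3.** *Under the hypotheses of Theorem 3, let $\mathcal G$ be strongly connected and let there be one healthy component. There is a constant $\beta$ such that, for every attack, initial state, link $(j,i)$, and $T\ge1$,*

$$\|a_{ji}\|_{L^2[0,T]}\le\beta\sum_kres_k(T).$$

*Proof.* All norms are in $L^2[0,T]$. Let $\xi^i$ attain $res_i(T)$. Comparing the records of $i$ and $j$ gives, on every link,

$$\|a_{ji}-\check C(\xi_j^i-\xi_j^j)\|\le res_i(T)+res_j(T). \tag{8}$$

By Lemma 5 the network is observable from each $j$. Cover $[0,T]$ by unit subintervals that overlap at most twice, and apply observability on each. This gives $\|\xi\|\le\beta_0\|\check C\xi_j\|$ for all attack-free runs, with $\beta_0$ independent of $T$.

On a healthy link, (8) now yields $\|\xi^i-\xi^j\|\le\beta_0(res_i(T)+res_j(T))$. Summing along undirected healthy paths bounds $\|\xi^i-\xi^j\|$ for all pairs. A second use of (8) proves the claim. ∎

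### B. Equal Coupling Gains

The exceptional set $\mathcal Z$ cannot be dropped. With equal gains, one injected signal may have two attack-free explanations, and each agent may be unable to refute one of them.

**Lemma 6.** *Let $\gamma=\mathbf 1$, let Assumptions 1 and 2 hold, and let $h$ be a root. Suppose that $g^1,g^2\in\mathbb R^N$ and a real $\mu\ne0$ satisfy*

$$Lg^b=\mu g^b-e_h,\qquad g_h^b=0,\qquad b=1,2. \tag{9}$$

*Suppose also that, for each $i\ne h$, one of $g^1,g^2$ vanishes on $\{i\}\cup\mathcal N_i$. For $a_0\in\mathcal X$, put*

$$\phi(t)=\frac{\mu}{w_h}\,e^{(\check A-\mu M)t}(a_0,a_0).$$

*Then the attack $a_{jh}=g_j^1\check C\phi$ on the links $(j,h)$ with $g_j^1\ne0$ is invisible and produces the shift $(a_0,\dots,a_0)$.*

*Proof.* Row $h$ of (9) gives $\sum_{j\in\mathcal N_h}g_j^1=1$. The attacked network therefore obeys $\dot{\check x}=\mathbf A\check x+e_h\otimes M\phi$. By (9),

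$$\tfrac{d}{dt}(g^b\otimes\phi)=\mathbf A(g^b\otimes\phi)-e_h\otimes M\phi .$$

Hence $\check x+g^b\otimes\phi$ is an attack-free run for $b=1,2$.

Agent $h$ has the same state and record as in the first of these runs. Any other agent $i$ has the same state and record as in a run for which $g^b$ vanishes on $\{i\}\cup\mathcal N_i$. Multiplying (9) by $w^\top$ gives $w^\top g^b=w_h/\mu$, and Lemma 1 gives the shift. ∎

**Theorem 4.** *Let $\gamma=\mathbf 1$.*

1. *For every $q\ge1$ there is a strongly connected digraph $\mathcal G_q$ with $2q+5$ nodes, minimum in-degree $2q+1$, and $\kappa=3q+1$ that has the following property. For every agent model satisfying Assumption 2, each common shift is produced by an invisible attack on a single link.*
2. *Given a strongly connected digraph and an integer $k$, it is NP-hard to decide whether an invisible attack on at most $k$ links can move all agents. This holds for the fixed scalar model $A=0$, $B=C=F=c=1$, $K=-1$.*

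*Proof of 1.* Start with the complete digraph on a core $\{h\}\cup Z_1\cup Z_2$, where $|Z_1|=|Z_2|=q$. For $b=1,2$, add two nodes $s_b,s_b'$ that receive links from every core node and send links to every node of $Z_b$. Add the links $(s_1,h)$ and $(s_2,h)$.

Core nodes have in-degree $2q+2$, and the added nodes have in-degree $2q+1$. A cut that splits the core has at least $4q$ links. Any other cut separates an added node from the core and has at least $3q+1$ links, with equality for $\{s_1'\}$. Hence $\kappa=3q+1$.

The vectors $g^b=e_{s_b}-e_{s_b'}$ satisfy (9) with $\mu=2q+1$. If $i\in Z_b\cup\{s_b,s_b'\}$, then $g^{3-b}$ vanishes on $\{i\}\cup\mathcal N_i$. Lemma 6 applies and uses only the link $(s_1,h)$.

*Proof of 2.* For the stated model, $\check A-\lambda M$ has the double eigenvalue $-\lambda$, so Assumption 2 holds. The matrices $M$ and $\check C$ are invertible.

As is customary for sparse linear problems [16], we reduce from exact cover. An instance is a set $W$ of $3q$ elements, $q\ge2$, and a family $\mathcal T$ of triples in which each element occurs exactly three times. Deciding whether $q$ of the triples cover $W$ is NP-complete [17].

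Take $k=q+1$. The digraph has a hub $h$ and, for each $b=1,\dots,q+2$, the following nodes.

- There are *set nodes* $(b,0)$ and $(b,T)$, $T\in\mathcal T$. Their only neighbor is $h$.
- For each $o\in W$ there is a group of $q+2$ *check nodes*. The neighbors of each are $(b,0)$, the three nodes $(b,T)$ with $o\in T$, and all other check nodes of the digraph.

Every other node is a neighbor of $h$. The digraph is strongly connected and has polynomial size. All check nodes have the same in-degree $d$.

Suppose that $\mathcal C\subseteq\mathcal T$ is an exact cover. The vectors

$$g^b=\frac1{q-1}\Big(\sum_{T\in\mathcal C}e_{(b,T)}-e_{(b,0)}\Big),\qquad b=1,2,$$

satisfy (9) with $\mu=1$. For $i\ne h$, the set $\{i\}\cup\mathcal N_i$ contains set nodes for only one value of $b$. Lemma 6 gives the required attack on $q+1$ links.

Conversely, suppose that an invisible attack on at most $q+1$ links moves $h$. Let $\xi=\xi^h$ be as in Lemma 3, and let $P$ be the set of nodes whose link to $h$ is compromised. Since $\check C$ is invertible, $\xi_l\equiv\check x_l$ for all $l\notin P$, including $l=h$. Let $g_l$ be the first coordinate of $\xi_l(0)$. Then $g$ is supported in $P$. Moreover $x_h\to w^\top g$, so $w^\top g\ne0$.

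Each group has $q+2$ members, so it contains a node $l\notin P$ whose incoming links are all healthy. For this node,

$$0=\dot{\check x}_l(0)=\dot\xi_l(0)=M\sum_{j\in\mathcal N_l}\xi_j(0).$$

Writing $\Sigma$ for the sum of $g$ over all check nodes, we obtain

$$\Sigma+g_{(b,0)}+\sum_{T\ni o}g_{(b,T)}=0\qquad\text{for all }b\text{ and }o. \tag{10}$$

For some $b$ no set node lies in $P$, and therefore $\Sigma=0$.

Split $g=g'+g''$ into its parts on set nodes and on check nodes. From $\Sigma=0$ we get $Lg''=(d+1)g''$, so $w^\top g''=0$. From (10) we get $Lg'=g'-(\mathbf 1^\top g')e_h$, so $w^\top g'=w_h\mathbf 1^\top g'$. Summing (10) over $o$ gives $\sum_Tg_{(b,T)}=-q\,g_{(b,0)}$. Consequently,

$$0\ne w^\top g=w_h(1-q)\sum_bg_{(b,0)} .$$

Choose $b$ with $g_{(b,0)}\ne0$. By (10), the triples with $g_{(b,T)}\ne0$ cover $W$. There are at most $|P|-1\le q$ of them, so they form an exact cover. ∎

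## VI. Analytical Case Study

Take $F=-\tfrac12I_2$ and, as in [1],

$$A=\begin{bmatrix}-2&2\\-1&1\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=I_2,\quad K=\begin{bmatrix}2&-10\end{bmatrix},\quad c=-2 .$$

The eigenvalues of $A$ are $0$ and $-1$, and $\mathcal X=\ker A$ is spanned by $(1,1)$. The characteristic polynomial of $\check A-\lambda M$ is

$$\big(s^2+(1+4\lambda)s+16\lambda\big)(s+\lambda)(s+1+\lambda).$$

It is Hurwitz for every real $\lambda>0$, and $\lambda=2$ verifies Assumption 3.

Place 25 such agents on $\mathcal G_{10}$. If $\chi$ is the indicator vector of the core, then $L+\mathbf 1\chi^\top$ is triangular after ordering the core first, with diagonal entries 23 and 21. It follows that the nonzero eigenvalues of $L$ are 21 and 23, and that $w_h=1/23$. Assumption 2 thus holds at and near $\gamma=\mathbf 1$.

For $0\ne a_0\in\ker A$ and equal gains, the single signal

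$$a_{s_1h}(t)=483\,\check Ce^{(\check A-21M)t}(a_0,a_0)$$

adds $a_0$ to the limit of every agent, and no agent can detect it from its record. The numbers of links used to move all agents compare as follows.

| Attack | Links |
|---|---|
| All incoming links of a root, as in [1] | at least 21 |
| Undetectable, with arbitrarily small change in the residuals | 1 |
| Invisible, equal gains | 1 |
| Invisible, almost all gains near $\mathbf 1$ | 31 are necessary and sufficient |

## VII. Conclusion

For observer-based consensus of identical linear agents, we have characterized the trajectories that undetectable attacks can impose asymptotically through any set of links. One link into a root is enough to capture the network. Invisible attacks have been determined completely for protocols without fixed modes and almost all gains, where their cost is given by minimum cuts. For equal gains the cost can fall to one link and is NP-hard to compute.

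The detection results assume noise-free data and agents that know the network model. The constant in Corollary 3 may be large, and choosing the gains to minimize it is a natural next problem.
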